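\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{known}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Constant-Factor Approximation for Fair Repetitive Scheduling\\ with Total Tardiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fair repetitive scheduling, $n$ clients share a single machine on each of $q$ days, and the goal is to minimize the largest total cost incurred by a client. We study the model without weights or release dates. A 2-approximation is known when the cost of a job is its completion time. When the cost is tardiness, the problem was recently shown to be NP-hard on two days, and no constant guarantee was known. We give a deterministic polynomial-time 76-approximation for tardiness, with arbitrary numbers of clients and days and arbitrary day-dependent processing times and due dates. We also prove that no ratio below $(3+\sqrt5)/2\approx2.618$ is possible unless P${}={}$NP. For the special case of waiting times we obtain a 2-approximation, and we show that this case is strongly NP-hard on two identical days. The last result answers a question of Koren, Pinedo and Shabtay for the waiting time, lateness and tardiness criteria.
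\end{abstract}

\section{Introduction}

Many service systems meet the same clients again and again, and promise each of them a due date on every visit. When the system is congested, some of these promises must be broken. A client may accept an occasional delay, but not one that falls on it day after day. It is therefore natural to spread the delays over the clients, so that the largest tardiness accumulated by any of them is as small as possible.

This is the tardiness version of the fair repetitive scheduling model of \citet{HMNPS}. It contains the completion time and waiting time versions as special cases, and \citet{KPS} showed that it is NP-hard already on two days. The approximation algorithms known for the model concern completion times. They lose a constant factor in the completion time of each job. Such a loss gives no bound on tardiness, since a job that should have been on time may become very late.

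In this paper we show that tardiness nevertheless admits a constant approximation ratio, independent of the numbers of clients and days. The algorithm replaces the choice of a daily schedule by many independent choices, each of which hands out only $O(\OPT)$ units of tardiness to all clients together. Choices of this kind can be balanced among the clients with an additive error of $O(\OPT)$. We complement the algorithm with a lower bound of about $2.618$. Since completion times and waiting times can both be approximated within a factor of 2, tardiness is strictly harder to approximate than either, unless P${}={}$NP. We do not determine the best possible constant.

Section~\ref{sec:def} defines the problem. Section~\ref{sec:rel} reviews earlier work and poses three questions, which are answered in Sections~\ref{sec:alg}--\ref{sec:wait}. Section~\ref{sec:sum} summarizes the results and lists what remains open.

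\section{Problem Definition}\label{sec:def}

There are $n$ \emph{clients} and $q$ \emph{days}. We write $[n]=\{1,\dots,n\}$. The job of client $j\in[n]$ on day $i\in[q]$ is denoted by $(i,j)$. It is available at time zero and has a \emph{processing time} $p_{ij}$ and a \emph{due date} $d_{ij}$. These are nonnegative integers, encoded in binary.

A solution specifies, for every day, the order in which a single machine processes the jobs of that day without preemption. Let $C_{ij}$ be the completion time of job $(i,j)$. Its waiting time, lateness and tardiness are
\[
W_{ij}=C_{ij}-p_{ij},\qquad L_{ij}=C_{ij}-d_{ij},\qquad T_{ij}=\max\{0,L_{ij}\}.
\]
The problem of minimizing $\max_j\sum_iT_{ij}$ is denoted by $1|rep|\max_j\sum_iT_{ij}$, and similarly for the other criteria. We write $\OPT$ for the optimal value. If $d_{ij}=0$ then $T_{ij}=C_{ij}$, and if $d_{ij}=p_{ij}$ then $T_{ij}=L_{ij}=W_{ij}$.

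As in earlier work, $p_{ij}=0$ represents a client who needs no service on day $i$. Such jobs can be placed first at no cost to anyone, and we omit them from now on. For a set $S$ of jobs, $p(S)$ is their total processing time.

\section{Related Work and Research Questions}\label{sec:rel}

Fairness over repeated schedules was studied by \citet{Heeger}, who counted the days on which a client is late. \citet{HMNPS} considered total completion time, waiting time and lateness. Among other results, they showed that the completion time problem cannot be approximated within a factor below $38/37$ unless P${}={}$NP. For that problem, \citet{HSS} gave a 2-approximation based on linear programming, and a polynomial-time approximation scheme for fixed $q$. \citet{BMUW} obtained constant ratios for weighted completion times with release dates and several machines.

We are not aware of a published approximation guarantee for tardiness. The earliest due date (EDD) rule minimizes the maximum tardiness on each day \citep{Jackson}. It therefore decides whether $\OPT=0$, and it is a $q$-approximation. For a single day, the sum of arbitrary nondecreasing job costs can be approximated within a constant factor \citep{BP,CMSV}. Such algorithms can be used to control the \emph{expected} tardiness of every client. A union bound over the clients, however, then loses a factor that grows with $n$. This raises our main question.
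\begin{itemize}
\item Question 1: Does $1|rep|\max_j\sum_iT_{ij}$ admit a constant-factor approximation?
\end{itemize}
We answer it positively in Theorem~\ref{thm:main}. The next question concerns the value of the constant.
\begin{itemize}
\item Question 2: Does the ratio 2, known for completion times, extend to waiting times and to tardiness?
\end{itemize}
It extends to waiting times (Theorem~\ref{thm:wait}) but not to tardiness, unless P${}={}$NP (Theorem~\ref{thm:hard}).

\citet{KPS} proved weak NP-hardness for completion times on three days, and for waiting times and tardiness on two identical days. They asked whether the problems with a fixed number of days have pseudo-polynomial algorithms. We treat three of their four criteria.
\begin{itemize}
\item Question 3: For fixed $q\ge2$, can the waiting time, lateness or tardiness problem be solved in pseudo-polynomial time?
\end{itemize}
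Corollary~\ref{cor:strong} gives a negative answer, unless P${}={}$NP.

Our main algorithm uses several known tools. The view of scheduling as a covering problem is due to \citet{BP}, and knapsack-cover inequalities are due to \citet{CFLP}. Cutting the time after a job's start point into dyadic intervals of growing length follows \citet{BGK}. The separate treatment of demands that are met by small and by large jobs follows \citet{CGK}. We also use the decomposition method of \citet{CV}, and a rounding argument in the style of \citet{BF} and \citet{Karp}. The new ingredients are Lemmas~\ref{lem:light} and~\ref{lem:heavy}. They exploit the fact that one unit of delay costs every client the same amount, and split a day into independent choices of small total cost.

\section{A constant-factor approximation for $1|rep|\max_j\sum_iT_{ij}$}\label{sec:alg}

In this section we prove our main result.

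\begin{theorem}\label{thm:main}
The $1|rep|\max_j\sum_iT_{ij}$ problem admits a deterministic polynomial-time $76$-approximation.
\end{theorem}

Fix an integer $K\ge1$. We describe a procedure that either concludes correctly that $\OPT>K$ or returns a solution of value at most $76K$. We present its last step first, since that step explains what the others have to achieve.

\subsection{Balancing independent choices}

\begin{definition}
A \emph{menu} is a finite list of nonnegative integer vectors indexed by the clients, called \emph{options}, together with a rational probability distribution on them. The \emph{norm} of an option $a$ is $\sum_ja_j$.
\end{definition}

\begin{lemma}\label{lem:round}
Suppose that we are given menus in which every option has norm at most $\Delta$, where $\Delta>0$. Let $\mu$ be the sum of their mean vectors. In polynomial time we can choose one option from each menu so that, for every $j$, the $j$th coordinates of the chosen options sum to at most $\mu_j+\Delta$.
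\end{lemma}

\begin{proof}
We regard options of different menus as distinct. We maintain probabilities $z_a$ that sum to one in each menu, and a set of \emph{active} clients, for which $\sum_aa_jz_a=\mu_j$. Initially $z$ consists of the given probabilities and all clients are active. Options with $z_a=0$ are deleted.

Let $r=\sum_a(1-z_a)$. This is the number of remaining options minus the number of menus. If $r=0$, then each menu has one option left, and we stop. Otherwise put $h_j=\sum_aa_j(1-z_a)$, and deactivate every active client with $h_j\le\Delta$. Even if all remaining options were chosen, such a client would receive only $\mu_j+h_j\le\mu_j+\Delta$.

Since $\sum_jh_j\le\Delta r$, fewer than $r$ clients remain active. The system consisting of $z\ge0$, one equation per menu and one equation per active client thus has fewer equations than variables. We replace $z$ by a basic feasible solution, which deletes at least one option, and repeat. A client that is still active at the end receives exactly $\mu_j$.
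\end{proof}

A whole day cannot serve as a menu, because the total tardiness on one day can be of order $nK$. Our goal is to represent each day by many menus whose options have norm $O(K)$.

\subsection{The relaxation}

For each job $(i,j)$, we cut the time after $d_{ij}$ into consecutive half-open intervals, in rounds $k=0,1,2,\dots$. Round $k$ begins at a multiple of $2^k$. It creates one interval of length $2^k$, followed by a second one if the first does not end at a multiple of $2^{k+1}$. The intervals that begin before $d_{ij}+K$ are the \emph{pieces} of the job. Pieces of different jobs are distinct objects. A piece $o$ of job $(i,j)$ has \emph{size} $p_o=p_{ij}$, and its \emph{cost} $c_o$ is its right endpoint minus $d_{ij}$.

Each job has $O(1+\log K)$ pieces. All pieces are dyadic intervals, so any two of them are nested or disjoint.

\begin{lemma}\label{lem:pieces}
Every piece has length at most $K$, and its cost is at most four times its length. For every integer $T$ with $0\le T\le K$, the pieces of job $(i,j)$ that begin before $d_{ij}+T$ have total cost at most $5T$.
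\end{lemma}

\begin{proof}
Let round $k$ begin at time $d_{ij}+\sigma_k-1$. Each earlier round created one or two intervals, so $2^k\le\sigma_k<2^{k+1}$. A piece of round $k$ therefore has length $2^k\le\sigma_k\le K$ and cost at most $\sigma_k+2^{k+1}\le4\cdot2^k$.

Let $S_k$ be the total cost of the intervals created before round $k$. We claim that $S_k\le4\sigma_k-2^k$. This holds for $k=0$. If it holds for $k$, then the total cost after the first interval of round $k$ is at most $5\sigma_k$, and after the second it is at most $6\sigma_k+2^{k+1}$. Since $\sigma_k\le2^{k+1}$,
\[
5\sigma_k\le4(\sigma_k+2^k)-2^{k+1}\qquad\text{and}\qquad 6\sigma_k+2^{k+1}\le4(\sigma_k+2^{k+1})-2^{k+1}.
\]
This proves the claim for $k+1$, whether round $k$ has one interval or two.

Now let $T\ge1$, and consider the last piece that begins before $d_{ij}+T$. If it is the first of round $k$, then $T\ge\sigma_k$ and the total cost is at most $5\sigma_k\le 5T$. If it is the second, then $T\ge\sigma_k+2^k$ and the total cost is at most $6\sigma_k+2^{k+1}\le5T$.
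\end{proof}

From now on, $t$ denotes a nonnegative integer. Let $O_i(t)$ be the set of pieces of day $i$ that contain $t$. They belong to distinct jobs. Define
\[
D_i(t)=\sum_{j:\,d_{ij}\le t}p_{ij}-t .
\]
In any schedule of day $i$, the jobs with $d_{ij}\le t<C_{ij}$ have total processing time at least $D_i(t)$. Consider the following system, with a variable $x_o\in[0,1]$ for each piece:
\begin{align}
\sum_{o\text{ of client }j}c_ox_o&\le5K&&\text{for all }j,\label{eq:budget}\\
\sum_{o\in O_i(t)\setminus A}\min\{p_o,R\}\,x_o&\ge R&&\text{for all }i,\ t,\ A\subseteq O_i(t)\text{ with }R:=D_i(t)-p(A)>0.\label{eq:kc}
\end{align}
The system is feasible if $\OPT\le K$. Indeed, take an optimal solution, and set $x_o=1$ for the pieces of $(i,j)$ that begin before $d_{ij}+T_{ij}$ and $x_o=0$ for the others. Lemma~\ref{lem:pieces} gives~\eqref{eq:budget}. The chosen pieces of $O_i(t)\setminus A$ have total size at least $R$, which gives~\eqref{eq:kc}.

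Given $x$, let $\delta_{ij}$ be the right endpoint of the last piece of $(i,j)$ with $x_o\ge1/14$. If there is no such piece, let $\delta_{ij}=d_{ij}$. The pieces of $(i,j)$ that begin at or after $\delta_{ij}$ are called \emph{open}. All open pieces have $x_o<1/14$. The \emph{residual demand} of day $i$ at time $t$ is
\[
R_i(t)=\sum_{j:\,\delta_{ij}\le t}p_{ij}-t .
\]

\begin{lemma}\label{lem:lp}
In polynomial time we can either conclude that $\OPT>K$, or find values $x_o\in[0,1]$ that satisfy~\eqref{eq:budget} and
\begin{equation}\label{eq:res}
\sum_{o\in O_i(t),\ o\text{ open}}\min\{p_o,R_i(t)\}\,x_o\ge R_i(t)\qquad\text{whenever }R_i(t)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:res} is the case of~\eqref{eq:kc} in which $A$ consists of the pieces of $O_i(t)$ that are not open. It suffices to check it at the endpoints of the pieces of day $i$. To see this, note that $R_i(t)\le0$ before the first endpoint. From one endpoint until the next, and after the last one, $O_i(t)$ is constant and $R_i(t)$ decreases. Finally, $\min\{p_o,R\}/R$ does not decrease when $R$ decreases.

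We run the ellipsoid method \citep{GLS} on~\eqref{eq:budget}--\eqref{eq:kc}. At each queried point we check the bounds on $x$, \eqref{eq:budget} and~\eqref{eq:res}. If all of them hold, we stop and return the point. Otherwise we supply a violated inequality. If no point is returned, then the method proves in polynomial time that the system is infeasible, and so $\OPT>K$.
\end{proof}

\subsection{Splitting a day into menus}

Fix the vector $x$ of Lemma~\ref{lem:lp}. In this subsection we also fix a day and drop the index $i$. Let
\[
\beta_j=\sum_{o\text{ open piece of job }j}c_ox_o .
\]
We interpret a vector $a$ as permission for each job $j$ to finish by time $\delta_j+a_j$. We say that $a$ \emph{covers} time $t$ if
\[
\sum_{j:\ \delta_j\le t<\delta_j+a_j}p_j\ \ge\ R(t).
\]
This property is preserved when $a$ is increased. For a set $S$ of open pieces, let $a(S)$ be the vector whose $j$th coordinate is the total cost of the pieces of job $j$ in $S$. If $S$ has a piece of job $j$ that contains $t$, then $\delta_j\le t<\delta_j+a(S)_j$.

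A time $t$ with $R(t)>0$ is \emph{heavy} if
\[
\sum_{o\in O(t),\ o\text{ open},\ p_o\ge R(t)}x_o\ \ge\ \frac3{10},
\]
and \emph{light} otherwise. We cover the two kinds of times by separate menus.

Let $\Lambda$ be the largest power of two that is at most $K$, and call the intervals $[s\Lambda,(s+1)\Lambda)$, $s=0,1,\dots$, \emph{windows}. Every piece lies in one window. We only consider the polynomially many windows that contain an open piece.

Order the open pieces by nonincreasing length, breaking ties arbitrarily. Since pieces are nested or disjoint, we have the following property.
\begin{itemize}
\item[(P)] For every open piece $o$ and every $t\in o$, the open pieces that precede $o$ and contain $t$ are exactly those that precede $o$ and contain all of $o$.
\end{itemize}

\begin{lemma}\label{lem:light}
In polynomial time we can construct menus with the following properties. Every option has norm at most $4K$. The mean vectors sum to at most $9\beta$. For every choice of one option per menu, the sum of the chosen options covers all light times.
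\end{lemma}

\begin{proof}
An open piece belongs to \emph{class} $h$ if $2^h\le p_o<2^{h+1}$. For a class $h$ and a time $t$, list the pieces of class $h$ that contain $t$ in the order above. Divide the list greedily into \emph{layers} $1,2,\dots$. A layer becomes \emph{complete} as soon as its $x$-values sum to at least $1/9$, and the next piece then starts a new layer. Let $\ell(o)$ be the number of the layer of $o$, and let $s(o)$ be the sum of the $x$-values that precede $o$ in that layer. By (P), neither quantity depends on the choice of $t\in o$.

We create one menu for every window, class and layer number that occur. Draw $u$ uniformly from $[0,1/9)$. Let $S_u$ consist of the pieces of this window, class and layer number that satisfy $s(o)\le u<s(o)+x_o$. The resulting option is $a(S_u)$. Only polynomially many sets $S_u$ arise, and their probabilities are easy to compute.

A piece belongs to $S_u$ with probability at most $9x_o$, and it takes part in only one menu. This gives the bound on the means. No time lies in two pieces of $S_u$. Their lengths therefore sum to at most $K$, and Lemma~\ref{lem:pieces} bounds the norm by $4K$.

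Now let $t$ be light, and write $R=R(t)$. We have $R\ge2$, since for $R=1$ inequality~\eqref{eq:res} would make $t$ heavy. Choose $g$ with $2^g<R\le2^{g+1}$. Let $n_h$ be the number of complete layers of class $h$ at time $t$. Whichever options are chosen, each complete layer supplies a piece that contains $t$, and these pieces belong to distinct jobs. It is thus enough to show that $N:=\sum_{h\le g}2^hn_h$ is at least $R$.

The $x$-values in a complete layer sum to less than $\frac19+\frac1{14}=\frac{23}{126}$. Each class has at most one incomplete layer, whose $x$-values sum to less than $\frac19$. Hence the classes $h\le g$ contribute at most
\[
\frac{23}{126}\sum_{h\le g}2^{h+1}n_h+\frac19\Big(R+\sum_{h<g}2^{h+1}\Big)\ \le\ \frac{23}{63}N+\frac R3
\]
to the left side of~\eqref{eq:res}. Pieces of the other classes have size at least $R$. As $t$ is light, they contribute less than $\frac3{10}R$. If $N<R$, the left side of~\eqref{eq:res} is therefore less than $\left(\frac{44}{63}+\frac3{10}\right)R<R$, a contradiction.
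\end{proof}

A heavy time needs only one sufficiently large job. The difficulty is that different times need jobs of different sizes. A set of pieces that serves them all may be nested to a great depth, and so may have a large norm. We overcome this by allowing jobs to run later than their pieces prescribe.

\begin{lemma}\label{lem:heavy}
In polynomial time we can construct menus with the following properties. Every option has norm at most $6K$. The mean vectors sum to at most $5\beta$. For every choice of one option per menu, the sum of the chosen options covers all heavy times.
\end{lemma}

\begin{proof}
We construct one menu for each window $\Omega=[\tau,\tau+\Lambda)$. Let $J$ be the set of jobs with an open piece in $\Omega$. For these pieces put $y_o=\frac{10}3x_o<1$, and let $b_j$ be the sum of $c_oy_o$ over those that belong to job $j$. Call a nonnegative integer vector \emph{good} if it has norm at most $6K$ and covers all heavy times in $\Omega$. It suffices to find a distribution on good vectors with mean at most $\frac32b$, because the vectors $\frac32b$ of all windows sum to $5\beta$.

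\emph{Step 1: a distribution with no bound on the norm.} We define a random set $S$ by processing the open pieces of $\Omega$ in order. When we reach $o$, let the random variable $M_o$ be the largest size of an already selected piece that contains $o$, or zero if there is none. We select $o$ on an event of probability $y_o$ on which $M_o$ is smallest. To obtain this event, we sort the current outcomes by $M_o$ and take them in that order, splitting at most one outcome in two. In the end there are polynomially many outcomes, and the mean of $a(S)$ is $b$.

Fix a heavy time $t\in\Omega$, and consider the event that some selected piece of size at least $R(t)$ contains $t$. When we reach a piece $o$ with $t\in o$ and $p_o\ge R(t)$, the complement of this event is $\{M_o<R(t)\}$, by (P). The event on which $o$ is selected either lies inside this complement or contains it. The probability of our event therefore grows by $y_o$ or becomes one. Since $t$ is heavy, these values $y_o$ sum to at least one. Thus, in every outcome, each heavy time $t\in\Omega$ lies in a piece of $S$ of size at least $R(t)$.

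\emph{Step 2: for every $w\ge0$ we can find a good vector $a$ with $w\cdot a\le\frac32\,w\cdot b$.} Write $V=w\cdot b$, and take an outcome $S$ of Step 1 with $w\cdot a(S)\le V$. Call a job $j\in J$ \emph{cheap} if $w_j\le V/(4K)$, and \emph{expensive} otherwise. We define $a$ as follows.
\begin{itemize}
\item An expensive job receives $a_j=a(S)_j$. These coordinates have total weight at most $V$, and hence they sum to at most $4K$. (If $V=0$, they are all zero.)
\item At each time $t<\tau+\Lambda$, let the \emph{holder} be the cheap job with the largest processing time among those with $\delta_j\le t$, if there is one. Ties are broken by job index. The times at which job $j$ is the holder form an interval that is empty or begins at $\delta_j$. A cheap job receives the length of this interval as $a_j$.
\item All other coordinates are zero.
\end{itemize}
Each $j\in J$ has a piece that begins at or after $\tau$ and before $d_j+K$. Hence $\delta_j\ge d_j>\tau-K$. The holders' intervals are disjoint, so the cheap coordinates sum to at most $K+\Lambda\le2K$. Their total weight is at most $V/2$. Altogether, $a$ has norm at most $6K$ and weight at most $\frac32V$.

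Let $t\in\Omega$ be heavy, and take a piece of $S$ that contains $t$ and has size at least $R(t)$. Let $j$ be its job. If $j$ is expensive, then $\delta_j\le t<\delta_j+a_j$. If $j$ is cheap, then the holder at time $t$ has processing time at least $p_j\ge R(t)$. In both cases $a$ covers $t$, so $a$ is good.

\emph{Step 3: the menu.} By Step 2, the system
\[
w\ge0,\qquad w\cdot\left(a-\tfrac32b\right)\ge1\quad\text{for all good }a
\]
is infeasible, and at every point we can find a violated inequality in polynomial time. The ellipsoid method thus produces, in polynomial time, a polynomial number of good vectors whose inequalities already have no solution $w\ge0$. By Farkas' lemma, some convex combination of these vectors is at most $\frac32b$. We compute it by linear programming.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $K$, apply Lemma~\ref{lem:lp}. If it returns $x$, construct the menus of Lemmas~\ref{lem:light} and~\ref{lem:heavy} for every day. Apply Lemma~\ref{lem:round} to all these menus together, with $\Delta=6K$. Let $a_{ij}$ be the $j$th coordinate of the sum of the options chosen for day $i$, and put $e_{ij}=\delta_{ij}+a_{ij}$. On each day, schedule the jobs in nondecreasing order of $e_{ij}$.

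Every time with positive residual demand is covered. Therefore, for all $i$ and $t$,
\[
\sum_{j:\,e_{ij}\le t}p_{ij}=t+R_i(t)-\sum_{j:\,\delta_{ij}\le t<e_{ij}}p_{ij}\le t .
\]
Taking $t=e_{ij}$ gives $C_{ij}\le e_{ij}$, and so $T_{ij}\le(\delta_{ij}-d_{ij})+a_{ij}$. If $\delta_{ij}>d_{ij}$, then $\delta_{ij}-d_{ij}=c_o\le14c_ox_o$ for a piece $o$ of this job that is not open. For every client $j$, summing over its pieces and using~\eqref{eq:budget}, we obtain
\[
\sum_iT_{ij}\ \le\ 14\sum_{o\text{ not open}}c_ox_o+(9+5)\sum_{o\text{ open}}c_ox_o+6K\ \le\ 76K .
\]

It remains to choose $K$. If the EDD rule gives no tardy job, we return its solution. Otherwise $1\le\OPT\le\sum_{i,j}p_{ij}$. The procedure succeeds for every $K\ge\OPT$. Binary search thus finds a value $K$ for which it succeeds, such that either $K=1$ or it fails for $K-1$. As $\OPT$ is an integer, $K\le\OPT$.
\end{proof}

\section{Hardness of approximating $1|rep|\max_j\sum_iT_{ij}$}\label{sec:hard}

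In this section we show that the ratio 2 cannot be achieved for tardiness. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=1+\varphi=(3+\sqrt5)/2$. The reduction is from the following hypergraph coloring problem.

\begin{known}[\citealp{GL}]
For all fixed integers $Q,k,c\ge2$, it is NP-hard to distinguish between the following two cases for a $Qk$-uniform hypergraph.
\begin{itemize}
\item Yes: the vertices can be colored with $k$ colors so that every hyperedge has at least $Q-1$ vertices of each color.
\item No: every coloring of the vertices with $c$ colors has a monochromatic hyperedge.
\end{itemize}
\end{known}

Coloring problems were used to prove hardness for vector scheduling by \citet{CK}. The balance that produces the constant $1+\varphi$ below also occurs in the work of \citet{Correa} on splittable jobs.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, it is NP-hard to approximate $1|rep|\max_j\sum_iT_{ij}$ within a factor of $\varphi^2-\varepsilon$, even when all processing times and due dates are polynomially bounded.
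\end{theorem}

\begin{proof}
For an integer $k\ge10$, put $r=\lfloor k/\varphi^2\rfloor$ and
\[
\alpha=\Big(1-\frac1k\Big)\min\Big\{1+\frac k{k-r},\ \frac k{r+2}\Big\}.
\]
Then $\alpha<3$, and $\alpha$ tends to $\varphi^2$ as $k$ grows. Fix $k$ with $\alpha>\varphi^2-\varepsilon$. Let $(U,E)$ be an instance of the coloring problem with $Q=k$ and $c=k^2$. We may assume that it has no isolated vertices. Set
\[
H=\max\{k,2|E|\},\qquad K=k^2(k-r)(r+2)H .
\]

All days in the construction have the same form. A day is specified by an integer \emph{demand} $R$ and a set of \emph{helper} jobs. Each helper has an integer processing time and an integer \emph{price} between $kH$ and $K$. The helpers have total processing time at most $H$, and a helper of price $\gamma$ has due date $2K-\gamma$. The day has one further job, the \emph{guard}. Its due date is $2K-R$, and its processing time brings the total of the day to $2K$. The following facts hold in every schedule of the day.
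\begin{itemize}
\item[(a)] A helper that precedes the guard is on time.
\item[(b)] A helper of price $\gamma$ that follows the guard has tardiness at most $\gamma$ and at least $\gamma-H\ge(1-1/k)\gamma$.
\item[(c)] The guard is on time if the helpers that follow it have total processing time at least $R$. Otherwise its tardiness is at least 1.
\end{itemize}

One \emph{copy} of the construction consists of the following clients and days.
\begin{itemize}
\item There is a \emph{vertex client} $(v,m)$ for all $v\in U$ and $m\in\mathbb Z_k$, and an \emph{edge client} $(e,m,s)$ for all $e\in E$ and $m,s\in\mathbb Z_k$.
\item Each $v\in U$ has a \emph{main day} with demand 1. On this day, each of the $k$ clients $(v,m)$ has a helper with processing time 1 and price $K$.
\item For all $v\in U$ and $m,s\in\mathbb Z_k$, there is a \emph{side day} $(v,m,s)$ with demand $\deg(v)$. Client $(v,m)$ has a helper with processing time $\deg(v)$ and price $K/(k-r)$. For each hyperedge $e$ that contains $v$, client $(e,m,s)$ has a helper with processing time 1 and price $K/((r+2)k)$.
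\end{itemize}
The instance consists of $3K$ copies, each with its own days, vertex clients and edge clients. One additional client owns all guards of all copies. All unspecified jobs have processing time and due date zero. Since $k$ is a constant, the instance and all numbers in it have polynomial size.

\emph{Correctness.} We show that $\OPT\le K$ in the Yes case and $\OPT\ge\alpha K$ in the No case.

\emph{Yes case.} Let $\chi:U\to\mathbb Z_k$ be the promised coloring. Call the side day $(v,m,s)$ \emph{delegated} if $m=\chi(v)$ or $s-\chi(v)\in\{0,\dots,r-1\}$ modulo $k$. In every copy, we place the following helpers after the guard, and all other helpers before it.
\begin{itemize}
\item On the main day of $v$, the helper of client $(v,\chi(v))$.
\item On a delegated side day, the helpers of all edge clients.
\item On any other side day, the helper of the vertex client.
\end{itemize}
By (c), all guards are on time. Client $(v,\chi(v))$ is tardy only on its main day. Every other vertex client is tardy only on $k-r$ side days. By (b), all vertex clients have total tardiness at most $K$.

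For fixed $m$ and $s$, at most $r+1$ values of $\chi(v)$ make the day $(v,m,s)$ delegated. A hyperedge has at most $k^2-(k-r-1)(k-1)\le(r+2)k$ vertices with these colors. Hence every edge client also has total tardiness at most $K$.

\emph{No case.} Suppose that some solution has value less than $\alpha K$. The guards then have total tardiness less than $3K$. By (c), there is a copy in which all guards are on time, and we consider this copy.

Let $v\in U$. On the main day of $v$, the helper of some client $(v,m)$ follows the guard. If this client also followed the guard on all its $k$ side days, its total tardiness would be at least
\[
\Big(1-\frac1k\Big)\Big(1+\frac k{k-r}\Big)K\ge\alpha K .
\]
It therefore precedes the guard on some side day $(v,m,s)$. By (c), the helpers of all edge clients follow the guard on that day. Give $v$ the color $(m,s)$.

This coloring uses at most $k^2$ colors, so some hyperedge $e$ is monochromatic, say with color $(m,s)$. Client $(e,m,s)$ follows the guard on $k^2$ days. Its total tardiness is at least
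\[
\Big(1-\frac1k\Big)\frac{k}{r+2}\,K\ge\alpha K ,
\]
a contradiction.
\end{proof}

\section{Approximation and hardness of $1|rep|\max_j\sum_iW_{ij}$}\label{sec:wait}

In this section we consider the special case $d_{ij}=p_{ij}$. We first observe that the lower bound of Theorem~\ref{thm:hard} does not apply to it. The proof adapts the linear programming approach of \citet{HSS}. It uses the classical argument of \citet{Hall}, with the jobs ordered by their midpoints.

\begin{theorem}\label{thm:wait}
The $1|rep|\max_j\sum_iW_{ij}$ problem admits a polynomial-time $2$-approximation.
\end{theorem}

\begin{proof}
For distinct clients $k$ and $j$, let the variable $z_{ikj}\ge0$ indicate that $k$ precedes $j$ on day $i$, and require $z_{ikj}+z_{ijk}=1$. Put $\overline W_{ij}=\sum_{k\ne j}p_{ik}z_{ikj}$, and minimize $\max_j\sum_i\overline W_{ij}$ by linear programming. The optimal value is at most $\OPT$. On each day, schedule the jobs in nondecreasing order of $M_{ij}=\overline W_{ij}+p_{ij}/2$.

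Let $S$ consist of job $(i,j)$ and its predecessors on day $i$. Then
\[
p(S)M_{ij}\ \ge\ \sum_{k\in S}p_{ik}M_{ik}\ \ge\ \sum_{k,l\in S,\ k<l}p_{ik}p_{il}+\frac12\sum_{k\in S}p_{ik}^2\ =\ \frac{p(S)^2}2 .
\]
Thus $C_{ij}=p(S)\le2\overline W_{ij}+p_{ij}$, that is, $W_{ij}\le2\overline W_{ij}$. Summing over the days proves the theorem.
\end{proof}

We now turn to Question 3. The next reduction extends that of \citet{KPS} from two long jobs per day to arbitrarily many. It starts from the following strongly NP-hard problem \citep{GJ}.

\begin{definition}
\textsc{3-Partition}: Given integers $B$ and $a_1,\dots,a_{3m}$ with $B/4<a_l<B/2$ and $\sum_la_l=mB$, decide whether the $a_l$ can be divided into $m$ sets, each with sum $B$.
\end{definition}

\begin{theorem}\label{thm:strong}
The $1|rep,q=2|\max_j\sum_iW_{ij}$ problem is strongly NP-hard, even when $p_{1j}=p_{2j}$ for every client $j$.
\end{theorem}

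\begin{proof}
Given an instance of \textsc{3-Partition}, we construct two identical days.
\begin{itemize}
\item There are $m$ \emph{long} clients, each with processing time $P=(m+1)B+1$.
\item For each $l\in[3m]$ there is a \emph{short} client with processing time $a_l$.
\item We ask for a solution of value at most $K=(m-1)P+(m+1)B$.
\end{itemize}
All numbers are polynomial in $m$ and $B$.

\emph{Correctness.} ($\Rightarrow$): Let $S_1,\dots,S_m$ be the sets of short clients in a valid partition, and let $X_1,\dots,X_m$ be the long clients. Use the order $S_1,X_1,S_2,X_2,\dots,S_m,X_m$ on day 1, and the order $S_m,X_m,\dots,S_1,X_1$ on day 2. The total waiting time of $X_k$ is $(m-1)P+kB+(m-k+1)B=K$. A client in $S_k$ precedes $X_k$ on both days, and so waits less.

($\Leftarrow$): Consider a solution of value at most $K$. Since $K<mP$, every client waits for at most $m-1$ long jobs over the two days. For the long clients these counts sum to $m(m-1)$, so each of them equals $m-1$. Hence, if the long clients appear in the order $X_1,\dots,X_m$ on day 1, they appear in the reverse order on day 2.

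For $k\in[m]$, let $S_k$ be the set of short clients that wait for exactly $k-1$ long jobs on day 1. These sets partition the short clients. A client in $S_k$ precedes $X_k,\dots,X_m$ on day 1. On day 2 it waits for at most $m-k$ long jobs, so it precedes $X_k,\dots,X_1$. Therefore $X_k$ waits for every short client at least once, and for the clients in $S_k$ twice. Its total waiting time is at least $(m-1)P+mB+\sum_{l\in S_k}a_l$. It follows that $\sum_{l\in S_k}a_l\le B$ for every $k$, and so all these sums equal $B$.
\end{proof}

Setting $d_{ij}=p_{ij}$, and adding days on which all processing times are zero, gives the following.

\begin{corollary}\label{cor:strong}
For every fixed $q\ge2$, the problems $1|rep|\max_j\sum_iW_{ij}$, $1|rep|\max_j\sum_iL_{ij}$ and $1|rep|\max_j\sum_iT_{ij}$ are strongly NP-hard.
\end{corollary}

\section{Summary and Open Questions}\label{sec:sum}

We have shown that fair repetitive scheduling on a single machine with the total tardiness criterion can be approximated within a constant factor. Unless P${}={}$NP, the best possible factor lies between $(3+\sqrt5)/2$ and $76$. For waiting times the factor 2 is achievable, and the problem is strongly NP-hard already on two identical days. Several questions remain open.

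\begin{itemize}
\item What is the best possible ratio for tardiness? We have not optimized the constant 76. A factor of 5 in its leading term comes from charging the pieces of a job separately.
\item Can waiting times be approximated within a constant factor below 2? When each day has two jobs, the problem is exactly unrelated graph balancing \citep{VW}. A day is an edge, and the client scheduled second is charged the processing time of the other. In particular, no ratio below $3/2$ is possible unless P${}={}$NP \citep{EKS}.
\item Does Theorem~\ref{thm:main} extend to preemptive schedules with release dates? Such a result would cover the total flow time criterion. Our covering formulation relies on all jobs being available at time zero.
\end{itemize}

\end{document}
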